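# A direct proof of the limit theorem for the moment estimator of a discrete population spectrum

Claude

*Autonomous unpublished manuscript*

## Summary

Bai, Chen & Yao (2010) estimated a population spectral distribution with a known, finite number of atoms by matching spectral moments. They derived the consistency and asymptotic normality of their estimator from the central limit theorem for linear spectral statistics. We give a direct proof that uses neither that theorem nor the Marčenko–Pastur theorem. The observations are inserted one at a time into a log-determinant, and one expansion of the increments yields the moment equations, the bias and the Gaussian fluctuations. We assume proportional growth of dimension and sample size, independent and identically distributed underlying entries with a finite fourth moment, and population covariance matrices bounded in norm. The estimator is then strongly consistent. Its rescaled error has a Gaussian limit if two explicit deterministic sequences converge, and has no limiting distribution otherwise.

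*Key words:* high-dimensional statistics; martingale central limit theorem; method of moments; sample covariance matrices.

## 1. Introduction

Consider independent and identically distributed (i.i.d.) centred observations $\mathbf x_1,\dots,\mathbf x_n$ of dimension $p$, real or complex, with covariance matrix $\Sigma=\Sigma_p$. Put

$$S_n=\frac1n\sum_{m=1}^n\mathbf x_m\mathbf x_m^*,\qquad \hat\alpha_j=\frac1p\operatorname{tr}S_n^j .$$

Suppose that the eigenvalue distribution $H_p$ of $\Sigma$ tends to a population spectral distribution (PSD) with $k$ atoms,

$$H=\sum_{i=1}^k t_i\delta_{a_i}.\tag{1}$$

Bai, Chen & Yao (2010) estimated the parameters of $H$ from $\hat\alpha_1,\dots,\hat\alpha_{2k-1}$ when $p/n\to c>0$. Their Theorem 1 asserts strong consistency and asymptotic normality at rate $n$.

Their proof combines a quoted formula for the Marčenko–Pastur moments, a Jacobian calculation, and the central limit theorem (CLT) of Bai & Silverstein (2004). Nearly all the difficulty lies in this CLT. Its proof involves truncation of the data, convergence and tightness of a resolvent process, and a separate analysis of the mean. Najim & Yao (2016) extended the CLT to arbitrary finite fourth moments. The recent moment method of Johnstone, Wu & Xie (2026) for mixed models also rests on an imported CLT of this kind. Combinatorial proofs are available in special cases, such as $\Sigma=I$ (Jonsson 1982).

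In this paper we prove the theorem with its probabilistic part included. The only result taken from random matrix theory is the almost sure boundedness of the largest sample eigenvalue. We pass from $\Sigma$ to a multiple of $S_n$ in $n$ steps, each exchanging $\Sigma/n$ for a multiple of $\mathbf x_m\mathbf x_m^*/n$. Along this path a log-determinant is, to the required accuracy, a deterministic term plus a martingale. Its bias and variance both come from the equation $R'=R^2$. No truncation of the data, tightness of processes or counting of graphs is needed.

The closest precedent for the interpolation is Cheng & Montanari (2024, Section 7). They used such a path, with recursively chosen coefficients, to approximate resolvent traces in ridge regression. Here the coefficients are explicit and the expansion is carried to the order of the fluctuations. Adding rank-one terms in succession goes back to Marčenko & Pastur (1967), and martingale methods for log-determinants are due to Girko (1990). A related continuous-time argument appears in von Soosten & Warzel (2019). The mean and covariance found below are not new: they correspond to those of Najim & Yao (2016).

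The original statement needs two qualifications, both implicit in its appeal to Bai & Silverstein (2004). The norms $\|\Sigma_p\|$ are taken to be bounded, and the asymptotic mean and covariance must exist. The statement is false if either qualification is simply omitted; see Section 3.4. Apart from these, we work under the original assumptions. In particular, the fourth moment need not be the Gaussian one.

Section 2 gives the assumptions and a lemma on quadratic forms. Section 3 contains the theorem, its proof and some examples, and Section 4 concludes.

## 2. High-dimensional sample covariance matrices and quadratic forms

We write $\|A\|$ for the spectral norm, $\|A\|_{\rm tr}$ for the trace norm, and $\|X\|_s=(\mathrm E|X|^s)^{1/s}$.

**Assumption (a).** As $n\to\infty$, $c_n=p/n\to c\in(0,\infty)$.

**Assumption (b).** We have $\mathbf x_m=\Sigma^{1/2}\mathbf w_m$ with $\mathbf w_m=(w_{1m},\dots,w_{pm})^\top$. Here $(w_{im})_{i,m\ge1}$ is a fixed array of i.i.d. complex variables with $\mathrm Ew_{11}=0$, $\mathrm E|w_{11}|^2=1$ and $\mathrm E|w_{11}|^4<\infty$.

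**Assumption (c).** $H_p\to H$ weakly.

**Assumption (d).** $\sup_p\|\Sigma_p\|<\infty$.

Let $V_m=n^{-1}\sum_{l\le m}\mathbf w_l\mathbf w_l^*$, and let $\mathrm E_m$ denote conditional expectation given the first $m$ columns of the array. We quote three classical results, all of which are also used by Bai & Silverstein (2004).

*The norm bound* (Yin, Bai & Krishnaiah 1988). For real entries, (a) and (b) imply $\|V_n\|\to(1+\sqrt c)^2$ almost surely. Separating real and imaginary parts, we can therefore fix a constant $\Lambda\ge1$ such that, almost surely, the event

$$\Omega_n=\{\|V_n\|\le\Lambda\}$$

occurs for all large $n$. We also take $\Lambda$ larger than every $c_n$ and every $\|\Sigma_p\|$.

*Burkholder's inequality* (Hall & Heyde 1980, Theorem 2.10). Martingale differences satisfy $\mathrm E|\sum X_i|^4\le C\,\mathrm E(\sum|X_i|^2)^2$, and hence

$$\Big\|\sum X_i\Big\|_4^2\le C\sum\|X_i\|_4^2.\tag{2}$$

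*The martingale CLT* (Hall & Heyde 1980, Corollary 3.1). Let $(X_{nm})_{m\le n}$ be real, square-integrable martingale differences for the above filtration. Suppose that $\sum_m\mathrm E_{m-1}X_{nm}^2$ tends in probability to a constant $v\ge0$, and that $\sum_m\mathrm E(X_{nm}^2;|X_{nm}|>\delta)\to0$ for each $\delta>0$. Then $\sum_mX_{nm}\to N(0,v)$.

We also use the discrete Gronwall inequality, which follows by induction: if $0\le v_m\le\delta+Cn^{-1}\sum_{l<m}v_l$ for $0\le m\le n$, then $v_m\le\delta e^C$.

Put $\nu=\mathrm Ew_{11}^2$ and $\kappa=\mathrm E|w_{11}|^4-2-|\nu|^2$. For $p\times p$ matrices define

$$\varepsilon_m(A)=\frac{\mathbf w_m^*A\mathbf w_m-\operatorname{tr}A}{n}$$

and the symmetric bilinear forms

$$b_1(A,B)=\frac1n\operatorname{tr}AB,\qquad b_2(A,B)=\frac{|\nu|^2}{n}\operatorname{tr}AB^\top,\qquad b_3(A,B)=\frac\kappa n\sum_iA_{ii}B_{ii}.$$

**Lemma 1.** *Assume (a) and (b), and write $\mathbf w=\mathbf w_m$ and $\varepsilon=\varepsilon_m$. Uniformly in $n$ and in non-random $A,B$ of norm at most 1:*

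(i) *$\mathrm E\varepsilon(A)=0$ and $n\mathrm E\{\varepsilon(A)\varepsilon(B)\}=(b_1+b_2+b_3)(A,B)$; in particular, $\mathrm E|\varepsilon(A)|^2\le C/n$;*

(ii) *$\mathrm E|(A\mathbf w)_i|^4\le C$ and $\mathrm E|\mathbf w^\top A\mathbf w-\nu\operatorname{tr}A|^2\le Cn$;*

(iii) *the variables $n|\varepsilon(A)|^2$ are uniformly integrable.*

**Proof.** Write

$$n\varepsilon(A)=\sum_iA_{ii}(|w_i|^2-1)+\sum_{i\ne j}A_{ij}\bar w_iw_j.$$

A product of two terms with different index sets has mean zero. Thus

$$n^2\mathrm E\{\varepsilon(A)\varepsilon(B)\}=(\mathrm E|w_{11}|^4-1)\sum_iA_{ii}B_{ii}+\sum_{i\ne j}A_{ij}(B_{ji}+|\nu|^2B_{ij}),$$

which gives (i); for the last assertion take $B=A^*$.

By (2), $\|\sum_jv_jw_j\|_4\le C$ whenever $\sum_j|v_j|^2\le1$. This is the first bound in (ii). Apply (2) again to the martingale differences $\bar w_i\sum_{j<i}A_{ij}w_j$, and likewise to the terms with $j>i$. The off-diagonal sum then has $L^4$ norm at most $C\sqrt n$. The same argument works without conjugates, and $\sum_iA_{ii}(w_i^2-\nu)$ has variance $O(n)$, so (ii) follows.

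Finally, split $|w_i|^2-1$ into a bounded centred variable and a centred variable of $L^2$ norm at most $\delta$. This writes $\sqrt n\,\varepsilon(A)=X+Y$ with $\|X\|_4\le C_\delta$ and $\|Y\|_2\le C\delta$. As $\delta$ is arbitrary, (iii) follows. □

By independence, the lemma applies conditionally to bounded matrices that depend only on $\mathbf w_1,\dots,\mathbf w_{m-1}$.

## 3. Moment estimation of the population spectral distribution $H$

Let $q=2k-1$. We parametrize (1) by $\theta=(a_1,\dots,a_k,t_1,\dots,t_{k-1})$ in the open set

$$\Theta=\Big\{a_1<\dots<a_k;\ \ t_1,\dots,t_{k-1}>0;\ \ t_k=1-\sum_{i<k}t_i>0\Big\}\subset\mathbb R^q.$$

The ordering fixes the labels. We do not constrain the signs of the estimated atoms. Asymptotically this matters only if the true $a_1$ is zero. Even then, Proposition 1 below shows that a solution with non-negative atoms, whenever it exists, is the one studied here.

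Let $\beta_j(H)=\int t^j\,dH(t)$, let $\beta(H)=(\beta_j(H))_{j\le q}$, and write $\Phi(\theta)=\beta(H)$ for $H$ as in (1). With $[x^j]$ denoting the coefficient of $x^j$, define $\Psi_c=(\Psi_{c,j})_{j\le q}$ by

$$\Psi_{c,j}(\beta)=\frac1{c(j+1)}\,[x^j]\Big(1+c\sum_{i=1}^q\beta_ix^i\Big)^{j+1}.\tag{3}$$

Multinomial expansion turns (3) into formulas (7)–(9) of Bai, Chen & Yao (2010), so $g=\Psi_c\circ\Phi$ is their moment map. We use (3) only as a definition; its connection with $S_n$ will be proved. The estimator $\hat\theta_n$ solves

$$g(\theta)=\hat\alpha=(\hat\alpha_1,\dots,\hat\alpha_q),\qquad\theta\in\Theta,\tag{4}$$

and is defined arbitrarily when there is no solution.

To describe its limiting distribution, put, for small complex $x$ and $y$,

$$G_0(x)=(I-x\Sigma)^{-1}x\Sigma,\qquad \varphi(x)=\frac1n\operatorname{tr}G_0(x)=c_n\sum_{i\ge1}\beta_i(H_p)x^i,$$

$$\rho_s(x,y)=b_s\big(G_0(x),G_0(y)\big),\qquad h_1=-\log(1-\rho_1),\quad h_2=-\log(1-\rho_2),\quad h_3=\rho_3.$$

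For $f$ analytic at 0, let

$$\ell_jf=c_n^{-1}[x^{j-1}]\big\{(1+\varphi)^jf'\big\}.$$

With superscripts indicating the variable on which $\ell_j$ acts, define

$$\alpha_n=\Psi_{c_n}\big(\beta(H_p)\big),\qquad \mu_{n,j}=\tfrac12\ell_j\{(h_2+h_3)(x,x)\},\qquad \Gamma_{n,ij}=\ell_i^x\ell_j^y(h_1+h_2+h_3).$$

The vectors $\mu_n$ and matrices $\Gamma_n$ are real and, by (a) and (d), bounded. Finally, with $\theta_0$ the true parameter, set

$$M_n=\mu_n+n\{\alpha_n-g(\theta_0)\}.$$

### 3.1. Strong consistency and limiting distribution of $\hat\theta_n$

**Theorem 1.** *Suppose that (a)–(d) hold, with $H$ of the form (1) and $k$ known.*

(i) *With probability one, (4) has exactly one solution for all large $n$, and $\hat\theta_n\to\theta_0$.*

(ii) *If $M_n\to M_0$ and $\Gamma_n\to\Gamma_0$, then, with $A_0=\{(\partial g/\partial\theta)(\theta_0)\}^{-1}$,*

$$n(\hat\theta_n-\theta_0)\to N\big(A_0M_0,\;A_0\Gamma_0A_0^\top\big).$$

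*If either sequence fails to converge, then $n(\hat\theta_n-\theta_0)$ has no limiting distribution.*

(iii) *The sequences $\mu_n$ and $\Gamma_n$ converge in each of the following cases:*

- *$w_{11}$ and $\Sigma$ are real and $\mathrm Ew_{11}^4=3$;*
- *$\mathrm Ew_{11}^2=0$ and $\mathrm E|w_{11}|^4=2$;*
- *$\Sigma$ is diagonal.*

*In these cases the Gaussian limit in (ii) holds whenever $n\{\alpha_n-g(\theta_0)\}$ converges, for example when $c_n=c$ and $H_p=H$.*

The first two cases in (iii) are those of Bai & Silverstein (2004). We deduce the theorem from one algebraic and one probabilistic proposition.

**Proposition 1.** *The map $g$ is a diffeomorphism from $\Theta$ onto an open subset of $\mathbb R^q$.*

**Proposition 2.** *Under (a)–(d), $\hat\alpha-\alpha_n\to0$ almost surely. Along any subsequence on which $\mu_n\to\mu$ and $\Gamma_n\to\Gamma$, we have $n(\hat\alpha-\alpha_n)\to N(\mu,\Gamma)$.*

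Proposition 1 is known. The Jacobian is treated by Bai, Chen & Yao (2010), and injectivity by Li & Yao (2014) through Hankel matrices. Both facts amount to classical interpolation.

**Proof of Proposition 1.** By (3), $\Psi_{c,j}(\beta)-\beta_j$ is a polynomial in $\beta_1,\dots,\beta_{j-1}$, so $\Psi_c$ has a polynomial inverse. It remains to treat $\Phi$.

If $\Phi(\theta)=\Phi(\tilde\theta)$, the two measures give the same integral to every polynomial of degree less than $2k$. Such polynomials take arbitrary values on the union of the two supports, so $\theta=\tilde\theta$.

If the derivative of $\Phi$ vanishes in a direction $(\dot a,\dot t)$, where $\sum_{i\le k}\dot t_i=0$, then

$$\sum_{i=1}^k\{\dot t_if(a_i)+t_i\dot a_if'(a_i)\}=0\qquad\text{whenever }\deg f<2k.$$

By Hermite interpolation, the $2k$ numbers $f(a_i),f'(a_i)$ are arbitrary. Hence $\dot t=\dot a=0$, and the inverse function theorem applies. □

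### 3.2. Proof of Proposition 2

Throughout, $|x|,|y|\le r$, where $r>0$ is small and depends only on $\Lambda$. All bounds are uniform in $n,m,x,y$. The symbol $O(\cdot)$ denotes a pathwise bound on $\Omega_n$, in spectral norm for matrices. We put $\|X\|_{s,\Omega}=\|X1_{\Omega_n}\|_s$.

**Step 1: inserting one observation.** Define

$$G(Y)=(I-x\Sigma Y)^{-1}x\Sigma,\qquad L(Y)=-\operatorname{tr}\log(I-x\Sigma Y),$$

with logarithms given by their power series. For $\|Y\|,\|D\|\le3\Lambda$, the factorization $I-x\Sigma(Y+D)=(I-x\Sigma Y)\{I-G(Y)D\}$ gives

$$G(Y+D)=\{I-G(Y)D\}^{-1}G(Y),\qquad L(Y+D)=L(Y)-\operatorname{tr}\log\{I-G(Y)D\}.\tag{5}$$

Indeed, the two sides of the second identity have the same exponential, are continuous in $x$, and vanish at $x=0$.

The interpolation is

$$Y_m=uV_m+\Big(1-\frac mn\Big)I,\qquad u=\frac1{1+\varphi},\qquad G_m=G(Y_m),\qquad L_m=L(Y_m).$$

Let $K_m=G(Y_{m-1}-I/n)$ if $\|V_{m-1}\|\le\Lambda$, and $K_m=0$ otherwise. Thus $K_m$ is defined on the whole probability space and depends only on $\mathbf w_1,\dots,\mathbf w_{m-1}$. Put

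$$\varepsilon_m=\varepsilon_m(K_m),\qquad \eta_m=n^{-1}\mathbf w_m^*K_m\mathbf w_m-\varphi .$$

On $\Omega_n$, every $V_m$ and every $\mathbf w_m\mathbf w_m^*/n$ has norm at most $\Lambda$. We can therefore choose $r$ so that the series in (5) converge with ratio at most $1/2$, that $\|K_m\|\le1$ and $|\varphi|,|\rho_1|,|\rho_2|\le1/2$, and that $|\eta_m|\le1/2$ on $\Omega_n$.

Write $K=K_m$ and $\mathbf w=\mathbf w_m$. The reason for our choice of $u$ is the identity

$$1-u\,\mathbf w^*K\mathbf w/n=u(1-\eta_m).$$

On $\Omega_n$, apply (5) at $Y=Y_{m-1}-I/n$, first with $D=I/n$ and then with the rank-one matrix $D=u\mathbf w\mathbf w^*/n$. We obtain

$$G_{m-1}=K+\frac{K^2}n+O(n^{-2}),\qquad G_m=K+\frac{P}{1-\eta_m},\qquad P=\frac{K\mathbf w\mathbf w^*K}n,\tag{6}$$

and

$$\begin{aligned}L_m-L_{m-1}&=-\log\{u(1-\eta_m)\}+\operatorname{tr}\log(I-K/n)\\&=\log(1+\varphi)-\varphi+\varepsilon_m+\tfrac12\big(\eta_m^2-n^{-2}\operatorname{tr}K^2\big)+O(|\eta_m|^3+n^{-2}).\end{aligned}$$

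The last line uses $\eta_m-n^{-1}\operatorname{tr}K=\varepsilon_m-\varphi$. With the non-random function $F=L_0+n\{\log(1+\varphi)-\varphi\}$, summation gives

$$L_n-F=\sum_m\varepsilon_m+\frac12\sum_m\big(\eta_m^2-n^{-2}\operatorname{tr}K_m^2\big)+O\Big(\sum_m|\eta_m|^3+\frac1n\Big).\tag{7}$$

**Step 2: replacing $\eta_m$ by $\varepsilon_m$.** Let $\tau_m=n^{-1}\operatorname{tr}G_m-\varphi$. Then $\tau_0=0$, and (6) gives $\eta_m=\varepsilon_m+\tau_{m-1}+O(1/n)$. Put

$$\xi_m=\varepsilon_m(K^2)+\varepsilon_m\,n^{-1}\operatorname{tr}K^2,\qquad e_m=\min\{1,\ |\varepsilon_m|^2+|\varepsilon_m(K^2)|^2\}.$$

The variables $\varepsilon_m$, $\varepsilon_m(K^2)$ and $\tau_m$ are bounded on $\Omega_n$. Taking traces in (6) therefore gives

$$n(\tau_m-\tau_{m-1})=\frac{\varepsilon_m(K^2)+\eta_m\,n^{-1}\operatorname{tr}K^2}{1-\eta_m}+O(1/n)=\xi_m+O\big(e_m+|\tau_{m-1}|+1/n\big).$$

By Lemma 1(i), $\xi_m$ and $\varepsilon_m$ are martingale differences with variances at most $C/n$, so their partial sums are bounded in $L^2$. Also $0\le e_m\le1$ and $\mathrm E_{m-1}e_m\le C/n$, so

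$$\mathrm E\Big(\sum_me_m\Big)^2\le\sum_m\mathrm Ee_m+2\sum_{l<m}\mathrm E(e_l\,\mathrm E_{m-1}e_m)\le C.$$

Hence $n\|\tau_m\|_{2,\Omega}\le C+C\sum_{l<m}\|\tau_l\|_{2,\Omega}$. Gronwall's inequality gives $\|\tau_m\|_{2,\Omega}\le C/n$, and so

$$\|\eta_m-\varepsilon_m\|_{2,\Omega}\le C/n.\tag{8}$$

Since $|\eta_m|^2=O(e_m+|\eta_m-\varepsilon_m|)$, a first consequence of (7) is

$$\|L_n-F\|_{2,\Omega}\le C.\tag{9}$$

Next, by (8) and the Cauchy–Schwarz inequality, replacing $\eta_m$ by $\varepsilon_m$ throughout (7) costs at most $Cn^{-1/2}$ in $\|\cdot\|_{1,\Omega}$. Let $\omega(T)=\sup_{n,m,x}\mathrm E(n|\varepsilon_m|^2;\,n|\varepsilon_m|^2>T)$, which tends to 0 as $T\to\infty$ by Lemma 1(iii). Splitting each term according to whether $n|\varepsilon_m|^2\le T$, we get

$$\sum_m\|\varepsilon_m^3\|_{1,\Omega}\le C\sqrt{T/n}+C\omega(T),\qquad \Big\|\sum_m(\varepsilon_m^2-\mathrm E_{m-1}\varepsilon_m^2)\Big\|_1\le\frac T{\sqrt n}+2\omega(T).$$

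The second bound uses orthogonality of martingale differences for the bounded parts. Taking $T=n^{1/4}$ and evaluating $\mathrm E_{m-1}\varepsilon_m^2$ by Lemma 1(i), we conclude that

$$\Big\|L_n-F-\sum_m\varepsilon_m-\frac1{2n}\sum_m(b_2+b_3)(K_m,K_m)\Big\|_{1,\Omega}\to0.\tag{10}$$

**Step 3: the bias and the variance.** We claim that

$$\Big\|\frac1n\sum_mb_s\big(K_m(x),K_m(y)\big)-h_s(x,y)\Big\|_{1,\Omega}\le Cn^{-1/2},\qquad s=1,2,3.\tag{11}$$

Fix $s$, mark quantities evaluated at $y$ with a tilde, and set $R_m=b_s(G_m,\tilde G_m)$. Then $R_0=\rho_s$ and $b_s(K,\tilde K)=R_{m-1}+O(1/n)$.

We can write $nb_s(A,B)=\operatorname{tr}AB^\sharp$, where $B^\sharp$ is $B$, $|\nu|^2B^\top$ or $\kappa\operatorname{diag}B$ respectively. In particular, $n|b_s(A,B)|\le C\|A\|_{\rm tr}\|B\|$. Since $\|P\|_{\rm tr}=O(1)$, substituting (6) gives

$$n(R_m-R_{m-1})=nb_s(P,\tilde P)+\varepsilon_m(K\tilde K^\sharp K)+\varepsilon_m(\tilde KK^\sharp\tilde K)+O\big(|\eta_m|+|\tilde\eta_m|+1/n\big).$$

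By Lemma 1(i) and (8), every term on the right except the first is at most $Cn^{-1/2}$ in $\|\cdot\|_{1,\Omega}$. For $s=1,2,3$ respectively, the first term equals

$$\frac{\mathbf w^*K\tilde K\mathbf w}n\cdot\frac{\mathbf w^*\tilde KK\mathbf w}n,\qquad |\nu|^2\,\frac{\mathbf w^*K\tilde K^\top\bar{\mathbf w}}n\cdot\frac{\mathbf w^\top\tilde K^\top K\mathbf w}n,\qquad \frac\kappa{n^2}\sum_i(K\mathbf w)_i(\mathbf w^*K)_i(\tilde K\mathbf w)_i(\mathbf w^*\tilde K)_i .$$

In the first two expressions, each normalized quadratic form is bounded on $\Omega_n$ and, by Lemma 1, lies within $Cn^{-1/2}$ of its conditional mean in $L^2$. Substituting these means gives $b_s(K,\tilde K)^2$ in both cases. The third expression has $L^1$ norm at most $C/n$, by Hölder's inequality and Lemma 1(ii). Thus, up to an error of at most $Cn^{-1/2}$ in $\|\cdot\|_{1,\Omega}$,

$$n(R_m-R_{m-1})=R_{m-1}^2\quad(s=1,2),\qquad n(R_m-R_{m-1})=0\quad(s=3).$$

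Let $R(t)=\rho_s/(1-t\rho_s)$ for $s=1,2$, and $R(t)=\rho_3$ for $s=3$. The numbers $R(m/n)$ satisfy the same recursion with error $O(1/n)$. Both sequences are bounded on $\Omega_n$, so Gronwall's inequality gives $\|R_m-R(m/n)\|_{1,\Omega}\le Cn^{-1/2}$. As $\int_0^1R(t)\,dt=h_s$, this proves (11).

**Step 4: extracting the moments.** Let $z=xu=x/(1+\varphi)$, which has a simple zero at $x=0$. Taking residues at that point, we have

$$c_n\ell_jf=\operatorname{Res}(z^{-j}f'),\qquad \operatorname{Res}(z^{i-j-1}z')=\delta_{ij}.$$

On $\Omega_n$ we have $L_n=\sum_{i\ge1}z^i\operatorname{tr}S_n^i/i$, so $\ell_jL_n=n\hat\alpha_j$.

Since $L_0'=n\varphi/x$, we also have $F'=n\varphi z'/z$, where $\varphi=x/z-1$. Integration by parts now gives

$$\frac{c_n}n\,\ell_jF=\operatorname{Res}(xz^{-j-2}z')=\frac{\operatorname{Res}(z^{-j-1})}{j+1}=\frac{[x^j](1+\varphi)^{j+1}}{j+1}=c_n\alpha_{n,j}.$$

This is the usual calculation behind Lagrange inversion. It shows that

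$$n(\hat\alpha_j-\alpha_{n,j})=\ell_j(L_n-F)\qquad\text{on }\Omega_n.\tag{12}$$

By Cauchy's formula, $\ell_j$ is integration over $|x|=r$ against a non-random, uniformly bounded kernel. By Minkowski's inequality, it therefore preserves the estimates (9)–(11) up to constants.

In particular, (9) and (12) give $\sum_n\mathrm E(|\hat\alpha-\alpha_n|^2;\Omega_n)<\infty$. Since $\Omega_n$ occurs eventually with probability one, $\hat\alpha-\alpha_n\to0$ almost surely.

From (10)–(12) we obtain

$$n(\hat\alpha_j-\alpha_{n,j})=\sum_m\varepsilon_m(\ell_jK_m)+\mu_{n,j}+o_P(1).$$

The series $G(Y)=\sum_{i\ge0}x^{i+1}(\Sigma Y)^i\Sigma$ shows that $K_m(\bar x)=K_m(x)^*$. The bounded matrices $\ell_jK_m$ are therefore Hermitian, and the summands are real martingale differences. By Lemma 1(i) and (11),

$$\sum_m\mathrm E_{m-1}\{\varepsilon_m(\ell_iK_m)\,\varepsilon_m(\ell_jK_m)\}=\Gamma_{n,ij}+o_P(1).$$

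Lemma 1(iii) gives the Lindeberg condition for every real linear combination of the coordinates. The martingale CLT and the Cramér–Wold device complete the proof. □

### 3.3. Proof of Theorem 1

(i) By (c) and (d), the moments of $H_p$ tend to those of $H$, so $\alpha_n\to g(\theta_0)$. Proposition 2 gives $\hat\alpha\to g(\theta_0)$ almost surely. By Proposition 1, $\hat\theta_n=g^{-1}(\hat\alpha)$ is eventually the unique solution of (4), and it tends to $\theta_0$.

(ii) Along any subsequence on which $(M_n,\Gamma_n)\to(M,\Gamma)$, we have

$$n\{\hat\alpha-g(\theta_0)\}\to N(M,\Gamma).\tag{13}$$

To see this, apply Proposition 2 along further subsequences on which the bounded sequence $\mu_n$ converges. The delta method for $g^{-1}$ then gives the stated limit.

Conversely, suppose that $n(\hat\theta_n-\theta_0)$ converges in distribution. Then so does the left side of (13). Proposition 2 and the boundedness of $(\mu_n,\Gamma_n)$ show that $n(\hat\alpha-\alpha_n)$ is bounded in probability, so $M_n$ is bounded. By (13), all limit points of $(M_n,\Gamma_n)$ coincide.

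(iii) In all three cases $\rho_2=|\nu|^2\rho_1$ and $\rho_3=\kappa\rho_1$, while

$$\rho_1(x,y)=c_n\sum_{i,j\ge1}\beta_{i+j}(H_p)x^iy^j.$$

The entries of $\mu_n$ and $\Gamma_n$ are thus fixed polynomials in $c_n$, $c_n^{-1}$ and the moments of $H_p$, and they converge. □

### 3.4. Some examples

The following examples satisfy (a)–(c). They show why the original statement has to be qualified.

*Case of an unbounded $\Sigma$:* Take $k=1$, so that $\hat\theta_n=p^{-1}\operatorname{tr}S_n$, and let $\Sigma=\operatorname{diag}(p+1,1,\dots,1)$. Then $H=\delta_1$, but almost surely

$$\hat\theta_n=\frac1p\operatorname{tr}V_n+\frac1n\sum_m|w_{1m}|^2\to2.$$

*Case of a slowly converging $H_p$:* Let $\Sigma=(1+p^{-1/2})I$. Again $H=\delta_1$, but $M_n=np^{-1/2}\to\infty$, so there is no limiting distribution.

*Case of oscillating eigenvectors:* Take real entries with $\kappa\ne0$, and $p=2n$. Let $\Sigma$ consist of $n$ diagonal blocks, each equal to $\left(\begin{smallmatrix}1&0\\0&3\end{smallmatrix}\right)$ for even $n$ and to $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ for odd $n$. Then $c_n=c$ and $H_p=H$. However, $\Gamma_{n,11}$ alternates between $5+5\kappa/2$ and $5+2\kappa$, so again there is no limiting distribution.

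## 4. Concluding remarks

Under (a)–(d), the single expansion (7) accounts for every probabilistic part of the theorem. Its deterministic term gives the moment map, its linear term the Gaussian limit, and its quadratic term the bias. Its boundedness in $L^2$ on $\Omega_n$ gives strong consistency.

When $c_n$ or $H_p$ converges slowly, the estimator can instead be centred at $\theta_n=g^{-1}(\alpha_n)$. By Propositions 1 and 2, $\hat\theta_n-\theta_n=\{A_0+o(1)\}(\hat\alpha-\alpha_n)$ almost surely. Hence $n(\hat\theta_n-\theta_n)\to N(A_0\mu,A_0\Gamma A_0^\top)$ whenever $\mu_n\to\mu$ and $\Gamma_n\to\Gamma$, with no condition on rates.

The proof is short partly because moments depend only on a neighbourhood of $x=0$, where all the inverses are bounded on $\Omega_n$. It does not recover the CLT of Bai & Silverstein (2004) for general analytic test functions, which the moment estimator does not need.
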